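# A Short Proof of the Regret Bound for Distributed Sequential Splitting Extreme Learning Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*— We revisit the main theorem of Vanli, Sayin, Delibalta, and Kozat on online learning over multiagent networks. It states that, under distributed forward–backward splitting, each of $K$ agents has regret $\mathcal O(ADK^{1.25}\sqrt{T/\alpha})$ on the data of the whole network. Here, $A$ bounds the subgradients, $D$ is the diameter of the feasible set, and $\alpha$ is the spectral gap. We derive this bound, with constant 9, from one elementary inequality evaluated at two points. At the mean of the agents, the inequality is a perfect square that controls their disagreement. At the competitor, it telescopes to the regret bound. The proof needs no recursion for the mean, no subgradient of a regularizer, no estimate of a proximal displacement, and no power of the communication matrix.**

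***Index Terms*— Distributed online learning, extreme learning machine (ELM), forward–backward splitting, regret.**

## I. Introduction

### A. Preliminaries

Learning from data streams spread over a network is attractive when collecting the streams in one place is too costly. ELMs suit this setting because their hidden layer is fixed, which makes training a convex problem in the output weights. Vanli *et al.* [1] proposed that each agent average its weights with those of its neighbors and then take a forward–backward step on its own cost. Their main theorem compares every agent with the best fixed weights for the pooled data, for arbitrary data and an unknown horizon.

In this paper, we give a short and self-contained proof of that theorem. Any proof has to show that the agents stay close to one another and that they make progress against the competitor. These two facts are usually established by separate arguments. We obtain both from the same inequality.

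### B. Prior Art and Comparison

The proof in [1] occupies 34 numbered displays. It writes the proximal step with an implicit subgradient, derives a recursion for the mean of the agents, and estimates the loss and the regularizer separately, at different time indices. A further lemma bounds the disagreement by expanding the iteration in powers of the communication matrix. Without regularizers, the algorithm and its rate go back to Yan *et al.* [2], who build on [3]. Better rates are available through accelerated communication [4], and we claim no new rate.

The most economical earlier arguments known to us track the sum of the squared distances from the agents to the competitor, as we also do. This is the method of the monograph [5, Sec. 2.3.3], which treats online gradient descent in its Section 3.1. Yuan *et al.* [6] use it for a related composite algorithm. In both works, the disagreement has its own analysis. In [5], one introduces the displacement of each local step, unrolls the iterates and their mean, applies a mixing lemma, and evaluates a double sum. In [6], the basic inequality is followed by a second lemma that bounds the displacements and the disagreement. Bastianello and Dall'Anese [7, Lemmas 3–5] avoid unrolling in their study of tracking error for smooth, strongly convex losses. They obtain a one-step recursion for the disagreement from the implicit form of the update and a bound on its subgradients. In our proof, this entire part is replaced by one substitution into the inequality that the regret estimate needs anyway.

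The ingredients are known. Lemma 1 is the three-point inequality [8] followed by completing a square, as in the analysis of composite and proximal methods [9], [10]. Treating the linearized loss and the regularizer as one lower model follows [11], [12]. Testing one inequality both at a solution and at the projection of the iterate is a device from random constraint projection methods [13], [14]. Here, the constraint is that all agents agree. Measuring new iterates from an earlier mean is also familiar in decentralized optimization [15], and the final summation is Zinkevich's [16]. Our contribution is the resulting proof.

### C. Contributions

1) We prove the main theorem of [1] from one inequality. The proof covers every individual agent, nonsmooth losses, regularizers that differ among agents, nonsymmetric communication matrices, and an unknown horizon.
2) We recover the logarithmic bound of [1] for strongly convex costs by changing two coefficients.
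3) We show that equal initialization is unnecessary, and that two conventions used implicitly in [1] cannot be dropped.

### D. Organization of This Paper

Section II sets up the problem, and Section III states the algorithm and its guarantees. Section IV contains the proofs. Section V, on which the proofs do not depend, examines the assumptions. Section VI concludes.

## II. Problem Description

### A. Notation

Vectors are columns, and $\mathbf 1$ is the all-ones vector in $\mathbb R^K$. We write $\|\cdot\|$ for the Euclidean norm of a vector and for the Frobenius norm of a matrix. For $\mathcal W\subset\mathbb R^N$, the set $\mathcal W^K$ consists of the matrices $\boldsymbol V=[\boldsymbol v_1,\dots,\boldsymbol v_K]$ with all columns in $\mathcal W$. A function $h$ is $c$-strongly convex if $h-\frac c2\|\cdot\|^2$ is convex.

### B. System Overview

At time $t$, agent $k\in\{1,\dots,K\}$ holds weights $\boldsymbol w_{t,k}$ in a closed convex set $\mathcal W\subset\mathbb R^N$. Its cost is $f_{t,k}+r_k$, where the loss $f_{t,k}$ and the regularizer $r_k$ are convex functions on $\mathbb R^N$. In an ELM, $f_{t,k}(\boldsymbol w)$ measures the error of the prediction $\langle\boldsymbol w,\boldsymbol z_{t,k}\rangle$, where $\boldsymbol z_{t,k}$ is the output of the hidden layer. This special form is not needed below.

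With $f_t=\sum_j f_{t,j}$ and $r=\sum_j r_j$, the regret of agent $k$ is

$$
\mathrm{Reg}_k(T)=\sum_{t=1}^T[f_t(\boldsymbol w_{t,k})+r(\boldsymbol w_{t,k})]-\min_{\boldsymbol w\in\mathcal W}\sum_{t=1}^T[f_t(\boldsymbol w)+r(\boldsymbol w)].
$$

### C. Forward–Backward Splitting Method

Given a point $\boldsymbol\phi$, a subgradient $\boldsymbol g$ of the loss, and a learning rate $\mu>0$, the splitting step [17] of agent $k$ returns

$$
\arg\min_{\boldsymbol w\in\mathcal W}\Big\{\tfrac12\|\boldsymbol w-(\boldsymbol\phi-\mu\boldsymbol g)\|^2+\mu r_k(\boldsymbol w)\Big\}. \tag{1}
$$

In [1], this minimum is written without a domain, while the iterates are required to lie in $\mathcal W$ [1, eqs. (4), (7)]. That requirement is used in [1, eq. (35)]. An unconstrained minimizer that lies in $\mathcal W$ also solves (1). Hence, our analysis applies both when the step enforces the constraint and when the unconstrained iterates satisfy it. Section V-B treats iterates that may leave $\mathcal W$.

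## III. Distributed Sequential Splitting Extreme Learning Machine

Let $\boldsymbol C$ be the $K\times K$ communication matrix. The algorithm of [1] is as follows.

> **Algorithm 1.** At each time $t=1,2,\dots$, every agent $k$:
>
> 1. predicts with $\boldsymbol w_{t,k}$ and obtains $\boldsymbol g_{t,k}\in\partial f_{t,k}(\boldsymbol w_{t,k})$;
> 2. forms $\boldsymbol\phi_{t+1,k}=\sum_j\boldsymbol C_{jk}\boldsymbol w_{t,j}$;
> 3. computes $\boldsymbol w_{t+1,k}$ by (1) with $(\boldsymbol\phi,\boldsymbol g,\mu)=(\boldsymbol\phi_{t+1,k},\boldsymbol g_{t,k},\mu_t)$.

We work under the four assumptions of [1].

1) Any two points of $\mathcal W$ are at distance at most $D$.
2) On $\mathcal W$, the subgradients of every $f_{t,k}$ and $r_k$ have norm at most $A$.
3) $\boldsymbol C$ is doubly stochastic, irreducible, and aperiodic.
4) All agents start from the same point of $\mathcal W$.

We use Assumption 2 only through $\|\boldsymbol g_{t,k}\|\le A$ and the fact that $f_{t,k}$ and $r_k$ are $A$-Lipschitz on $\mathcal W$. In [1], this assumption is displayed at each agent's own iterates but is also applied at other points [1, eq. (21)]. Section V-A shows that a bound at an agent's own iterates alone would not suffice.

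As in the proof in [1], the spectral gap is $\alpha=1-\sigma$, where $\sigma$ is the second largest singular value of $\boldsymbol C$ (with $\sigma=0$ if $K=1$). We take $A,D,\alpha>0$, since otherwise there is nothing to prove.

*Theorem 1 ([1, Theorem 1], with an explicit constant):* Let Assumptions 1–4 hold, and run Algorithm 1 with $\mu_t=D\sqrt\alpha/(6AK^{1/4}\sqrt t)$. Then, for every sequence of losses, every agent $k$, and every $T\ge1$,

$$
\mathrm{Reg}_k(T)\le\frac{9AD}{\sqrt\alpha}\,K^{1.25}\sqrt T. \tag{2}
$$

The learning rate does not involve $T$, so one run satisfies (2) at all times. Strong convexity makes the dependence on $T$ logarithmic. As in [1, eqs. (20), (25)], the moduli below refer to the local costs.

*Corollary 1:* Let Assumptions 1–4 hold. Suppose that, on $\mathcal W$, every $f_{t,k}$ is $F$-strongly convex and every $r_k$ is $R$-strongly convex, where $F,R\ge0$ and $S=F+R>0$. Then, with $\mu_t=1/(St)$,

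$$
\mathrm{Reg}_k(T)\le\frac{RKD^2}{2}+\frac{18A^2}{\alpha S}\,K^{1.5}(1+\log T)
$$

for every $k$ and every $T\ge1$.

## IV. Proofs

### A. Proof of Theorem 1

We regard the network as one learner with state $\boldsymbol W_t=[\boldsymbol w_{t,1},\dots,\boldsymbol w_{t,K}]\in\mathcal W^K$. The columns of $\boldsymbol W_t\boldsymbol C$ are the vectors $\boldsymbol\phi_{t+1,k}$, which are convex combinations of the columns of $\boldsymbol W_t$. Right multiplication by $\boldsymbol C$ fixes every matrix $\boldsymbol v\mathbf 1^\top$, and

$$
\|\boldsymbol X\boldsymbol C\|\le\|\boldsymbol X\|\ \text{ for all }\boldsymbol X,\qquad
\|\boldsymbol X\boldsymbol C\|\le\sigma\|\boldsymbol X\|\ \text{ if }\boldsymbol X\mathbf 1=\mathbf 0. \tag{3}
$$

Indeed, the symmetric stochastic matrix $\boldsymbol C\boldsymbol C^\top$ has largest eigenvalue $1$, with eigenvector $\mathbf 1$, and next eigenvalue $\sigma^2$. This gives (3) row by row.

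Define the total cost and its partial linearization by

$$
\begin{aligned}
L_t(\boldsymbol V)&=\sum_j\big[f_{t,j}(\boldsymbol v_j)+r_j(\boldsymbol v_j)\big],\\
M_t(\boldsymbol V)&=\sum_j\big[f_{t,j}(\boldsymbol w_{t,j})+\langle\boldsymbol g_{t,j},\boldsymbol v_j-\boldsymbol w_{t,j}\rangle+r_j(\boldsymbol v_j)\big].
\end{aligned}
$$

Then $M_t$ is convex and $M_t\le L_t$, with equality at $\boldsymbol W_t$. Each summand is $2A$-Lipschitz on $\mathcal W$. By the Cauchy–Schwarz inequality, both functions are $G$-Lipschitz on $\mathcal W^K$, where $G=2A\sqrt K$.

All that we need from the update is the following inequality, proved in Section IV-C.

*Lemma 1:* For every $\boldsymbol V\in\mathcal W^K$,

$$
\|\boldsymbol W_{t+1}-\boldsymbol V\|^2\le\|\boldsymbol W_t\boldsymbol C-\boldsymbol V\|^2+2\mu_t\big[M_t(\boldsymbol V)-M_t(\boldsymbol W_t\boldsymbol C)\big]+\mu_t^2G^2. \tag{4}
$$

*1) Evaluation at the mean.* Let $\bar{\boldsymbol w}_t$ be the mean of the columns of $\boldsymbol W_t$, and put

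$$
e_t=\|\boldsymbol W_t-\bar{\boldsymbol w}_t\mathbf 1^\top\|=\min_{\boldsymbol v}\|\boldsymbol W_t-\boldsymbol v\mathbf 1^\top\|.
$$

Take $\boldsymbol V=\bar{\boldsymbol w}_t\mathbf 1^\top$ in (4). The left side is at least $e_{t+1}^2$, and $\|\boldsymbol W_t\boldsymbol C-\boldsymbol V\|=\|(\boldsymbol W_t-\boldsymbol V)\boldsymbol C\|\le\sigma e_t$ by (3). Since $M_t$ is $G$-Lipschitz,

$$
e_{t+1}^2\le\sigma^2e_t^2+2\mu_tG\sigma e_t+\mu_t^2G^2=(\sigma e_t+\mu_tG)^2.
$$

Thus $\alpha e_t\le e_t-e_{t+1}+\mu_tG$. As $e_1=0$, summation gives

$$
\sum_{t=1}^Te_t\le\frac G\alpha\sum_{t=1}^T\mu_t. \tag{5}
$$

*2) Evaluation at the competitor.* Every column of $\boldsymbol w_{t,k}\mathbf 1^\top$, $\boldsymbol W_t$, and $\boldsymbol W_t\boldsymbol C$ lies within $e_t$ of $\bar{\boldsymbol w}_t$. Any two of these matrices are therefore within $2\sqrt Ke_t$ of each other. Since $L_t(\boldsymbol W_t)=M_t(\boldsymbol W_t)$,

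$$
L_t(\boldsymbol w_{t,k}\mathbf 1^\top)\le M_t(\boldsymbol W_t)+2G\sqrt Ke_t\le M_t(\boldsymbol W_t\boldsymbol C)+4G\sqrt Ke_t. \tag{6}
$$

Let $\boldsymbol w$ attain the minimum in the definition of the regret. Take $\boldsymbol V=\boldsymbol w\mathbf 1^\top$ in (4), and put $d_t=\|\boldsymbol W_t-\boldsymbol V\|^2\le KD^2$. We have $\|\boldsymbol W_t\boldsymbol C-\boldsymbol V\|^2\le d_t$ by (3), and $M_t(\boldsymbol V)\le L_t(\boldsymbol V)$. Hence, (4) and (6) give

$$
L_t(\boldsymbol w_{t,k}\mathbf 1^\top)-L_t(\boldsymbol w\mathbf 1^\top)\le\frac{d_t-d_{t+1}}{2\mu_t}+\frac{\mu_tG^2}{2}+4G\sqrt Ke_t. \tag{7}
$$

Sum over $t\le T$. The left sides add up to $\mathrm{Reg}_k(T)$. Since $\mu_t$ is nonincreasing, the first terms on the right add up to at most $\frac12\sum_td_t(\mu_t^{-1}-\mu_{t-1}^{-1})\le KD^2/(2\mu_T)$, where $\mu_0^{-1}=0$. Using (5), $G^2=4A^2K$, and $\sqrt K/\alpha\ge1$, we obtain

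$$
\mathrm{Reg}_k(T)\le\frac{KD^2}{2\mu_T}+\frac{18A^2K^{1.5}}{\alpha}\sum_{t=1}^T\mu_t. \tag{8}
$$

Finally, insert the learning rate and use $\sum_{t\le T}t^{-1/2}\le2\sqrt T$. The two terms are at most $3$ and $6$ times $ADK^{1.25}\sqrt{T/\alpha}$, respectively, which proves (2). □

### B. Proof of Corollary 1

Strong convexity improves two coefficients in the derivation of (7). First, $M_t(\boldsymbol w\mathbf 1^\top)\le L_t(\boldsymbol w\mathbf 1^\top)-\frac F2d_t$. Second, $M_t$ is $R$-strongly convex, so the left side of (4) may be multiplied by $1+\mu_tR$, as shown in Section IV-C. With $\mu_t=1/(St)$, the first term on the right of (7) becomes

$$
\tfrac12(St-F)\,d_t-\tfrac12(St+R)\,d_{t+1}.
$$

Since $St-F=S(t-1)+R$, these terms telescope to at most $Rd_1/2\le RKD^2/2$. The second term of (8) is unchanged, and $\sum_{t\le T}\mu_t\le(1+\log T)/S$. □

### C. Proof of Lemma 1

Expanding the square in (1) and summing over the agents shows that $\boldsymbol W_{t+1}$ minimizes

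$$
Q(\boldsymbol V)=\|\boldsymbol V-\boldsymbol W_t\boldsymbol C\|^2+2\mu_t\big[M_t(\boldsymbol V)-M_t(\boldsymbol W_t\boldsymbol C)\big]+\mu_t^2G^2
$$

over $\mathcal W^K$. This function is the right side of (4). It is nonnegative on $\mathcal W^K$, because the Lipschitz bound on $M_t$ gives $Q(\boldsymbol V)\ge(\|\boldsymbol V-\boldsymbol W_t\boldsymbol C\|-\mu_tG)^2$.

Moreover, $Q-c\|\cdot\|^2$ is convex for $c=1$, and for $c=1+\mu_tR$ in the setting of Corollary 1. Comparing the minimizer with $(1-\theta)\boldsymbol W_{t+1}+\theta\boldsymbol V$, where $0<\theta<1$, gives

$$
Q(\boldsymbol W_{t+1})\le(1-\theta)Q(\boldsymbol W_{t+1})+\theta Q(\boldsymbol V)-c\,\theta(1-\theta)\|\boldsymbol W_{t+1}-\boldsymbol V\|^2.
$$

Rearrange, divide by $\theta$, and let $\theta\to0$. We get $c\|\boldsymbol W_{t+1}-\boldsymbol V\|^2\le Q(\boldsymbol V)-Q(\boldsymbol W_{t+1})\le Q(\boldsymbol V)$. □

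## V. Discussion of the Assumptions

### A. Subgradient Bound

No regret bound is possible if each subgradient is bounded only at its own agent's iterates. Take $K=2$, $\mathcal W=[-1,1]$, zero regularizers, zero initial weights, and all entries of $\boldsymbol C$ equal to $1/2$.

Let $\epsilon=\min\{1,1/\mu_1\}$, $f_{1,1}(w)=-\epsilon w$, and $f_{1,2}(w)=\epsilon w$. Then $w_{2,1}=\epsilon\mu_1=-w_{2,2}$. Next, let $f_{2,1}=0$ and $f_{2,2}(w)=B\max\{w,0\}$ with $B>0$. Every subgradient that an agent observes has norm at most $1$, yet $\mathrm{Reg}_1(2)=B\epsilon\mu_1$ is arbitrarily large.

### B. Feasibility of the Iterates

Suppose that (1) is minimized over $\mathbb R^N$, that the iterates start in $\mathcal W$ but may leave it, and that Assumption 2 holds on $\mathbb R^N$. The proof through (7) holds with $\mathbb R^{N\times K}$ in place of $\mathcal W^K$, except that $d_t\le KD^2$ is known only for $t=1$. With a constant learning rate, only $d_1$ is needed. Thus, (2) still holds at a known horizon $T$ if $\mu_t=D\sqrt\alpha/(6AK^{1/4}\sqrt T)$ for all $t$.

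For an unknown horizon, no prescribed sequence of learning rates works without the constraint. The following argument adapts a construction of Orabona and Pál [18]. Take one agent, $\mathcal W=[-1,1]$, no regularizer, initial weight $0$, and $f_t(w)=g_tw$ with $|g_t|\le1$. The regret equals

$$
\Big|\sum_{t\le T}g_t\Big|-\sum_{s<t\le T}\mu_sg_sg_t.
$$

Suppose that it never exceeds $B\sqrt T$. For an interval $I$ of integers, write $\mu(I)=\sum_{s\in I}\mu_s$. We test three sequences, each zero where unspecified.

1) Let $g_t=1$ on $I\subset[1,n]$. Then $|I|(1-\mu(I))\le B\sqrt n$, so $\mu(I)\ge1/2$ whenever $|I|\ge2B\sqrt n$. Packing $(n/2,n]$ with such intervals gives $\sum_{s\le n}s\mu_s\ge bn^{3/2}$ for some $b>0$ and all large $n$.
2) Let $g$ consist of consecutive pairs $(-1,1)$, starting at time $1$ or $2$ and ending by time $n+1$. The two regrets are the sums of $\mu_s$ over the odd and the even $s\le n$. Hence, $\mu([1,n])\le2B\sqrt{n+1}$ for every $n$.
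3) By 2), if $m$ is a large enough constant, one of the $m$ consecutive intervals $I$ of length $n$ after $[1,n]$ has $\mu(I)\le b\sqrt n/2$. Let $g_t=-1$ on $[1,n]$ and $g_t=1$ on $I$. The regret at $T=(m+1)n$ is at least $\sum_{s\le n}s\mu_s-n\mu(I)\ge bn^{3/2}/2$.

For large $n$, the last quantity exceeds $B\sqrt T$, which is a contradiction.

### C. Initial Weights

Assumption 4 can be removed. For arbitrary initial weights in $\mathcal W$, we have $e_1\le D\sqrt K$. The right side of (5) then gains $e_1/\alpha$, which adds at most $8ADK^{1.5}/\alpha$ to (2). The regret is also at most $2ADKT$, by the Lipschitz bound alone. The smaller of these two quantities is at most their geometric mean, $4ADK^{1.25}\sqrt{T/\alpha}$. Hence, (2) holds with $13$ in place of $9$.

## VI. Conclusion

We have proved the regret bound of [1] by viewing each round as one proximal step of the whole network. The inequality for that step bounds the disagreement when evaluated at the mean, and it bounds the regret when evaluated at the competitor. The strongly convex case follows from the same two evaluations.

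## References

[1] N. D. Vanli, M. O. Sayin, I. Delibalta, and S. S. Kozat, "Sequential nonlinear learning for distributed multiagent systems via extreme learning machines," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 28, no. 3, 2017, doi: 10.1109/TNNLS.2016.2536649.

[2] F. Yan, S. Sundaram, S. V. N. Vishwanathan, and Y. Qi, "Distributed autonomous online learning: Regrets and intrinsic privacy-preserving properties," *IEEE Trans. Knowl. Data Eng.*, vol. 25, no. 11, pp. 2483–2493, 2013.

[3] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, vol. 54, no. 1, pp. 48–61, 2009.

[4] Y. Wan, T. Wei, B. Xue, M. Song, and L. Zhang, "Optimal and efficient algorithms for decentralized online convex optimization," arXiv:2402.09173.

[5] D. Yuan, A. Proutiere, and G. Shi, "Multi-agent online optimization," *Found. Trends Optim.*, doi: 10.1561/2400000037; arXiv:2612.43892.

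[6] D. Yuan, Y. Hong, D. W. C. Ho, and S. Xu, "Distributed mirror descent for online composite optimization," *IEEE Trans. Autom. Control*, vol. 66, no. 2, 2021; arXiv:2004.00837.

[7] N. Bastianello and E. Dall'Anese, "Distributed and inexact proximal gradient method for online convex optimization," arXiv:2001.00870.

[8] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, vol. 3, no. 3, pp. 538–543, 1993.

[9] J. Duchi, S. Shalev-Shwartz, Y. Singer, and A. Tewari, "Composite objective mirror descent," in *Proc. COLT*, 2010.

[10] D. P. Bertsekas, "Incremental proximal methods for large scale convex optimization," *Math. Program.*, vol. 129, no. 2, pp. 163–195, 2011.

[11] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM J. Optim.*, vol. 29, no. 1, pp. 207–239, 2019.

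[12] H. Asi and J. C. Duchi, "Stochastic (approximate) proximal point methods: Convergence, optimality, and adaptivity," *SIAM J. Optim.*, vol. 29, no. 3, pp. 2257–2290, 2019.

[13] A. Nedić, "Random algorithms for convex minimization problems," *Math. Program.*, vol. 129, no. 2, pp. 225–253, 2011.

[14] M. Wang and D. P. Bertsekas, "Stochastic first-order methods with random constraint projection," *SIAM J. Optim.*, vol. 26, no. 1, pp. 681–717, 2016.

[15] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[16] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *Proc. ICML*, 2003.

[17] J. Duchi and Y. Singer, "Efficient online and batch learning using forward backward splitting," *J. Mach. Learn. Res.*, vol. 10, pp. 2899–2934, 2009.

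[18] F. Orabona and D. Pál, "Scale-free online learning," *Theoret. Comput. Sci.*, vol. 716, pp. 50–69, 2018.
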